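# On multivariate Archimax copulas: Level set masses, Kendall's tau and sharp bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dietrich (2025) showed that each level set of a bivariate Archimax copula carries the fraction $1-\tau_A$ of the corresponding point mass of the Williamson measure, where $\tau_A$ is Kendall's tau of the underlying Extreme Value copula. We study how far this result extends to dimension $d\ge3$. The fraction is again a number $p(\ell)$ depending only on the stable tail dependence function $\ell$, but the bivariate margins no longer determine it. If the bivariate margins of $\ell$ are symmetric and have Kendall's tau at least $\tau$, we prove the sharp inequality
$$p(\ell)\le\prod_{k=2}^d\frac{k(1-\tau)}{k(1-\tau)+2\tau},$$
and show that for $\tau<1$ only the Cuadras–Augé function attains it. For $\tau\in(0,1)$ the right-hand side is of order $d^{-2\tau/(1-\tau)}$.

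Finally, we drop the symmetry and only assume that the average pairwise tau is at least $\tau\in(0,1)$. The inequality then holds up to a factor which tends to $1$ as $\tau\to1$ for fixed $d$, and which grows at most like a power of $\log d$ for fixed $\tau$.

*2020 MSC*: 62H05, 60E15, 60G70, 62G32

## 1 Introduction

Archimax copulas combine the Archimedean and the Extreme Value family in one model. They were introduced in (Capéraà et al., 2000) and extended to arbitrary dimension in (Charpentier et al., 2014). A $d$-dimensional Archimax copula has the form
$$C(\mathbf u)=\psi\big(\ell(\varphi(u_1),\dots,\varphi(u_d))\big),$$
where $\ell$ is a stable tail dependence function and $\psi$ is a $d$-monotone generator with pseudo-inverse $\varphi$. The generator corresponds to a probability measure $\gamma$ on $(0,\infty)$, its Williamson measure. The choice $\ell(\mathbf x)=x_1+\dots+x_d$ gives the Archimedean copulas, and $\psi(z)=e^{-z}$ gives the Extreme Value copulas (EVCs).

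An Archimedean copula of any dimension assigns the mass $\gamma(\{1/\varphi(t)\})$ to its level set $L^t$ (McNeil and Nešlehová, 2009; Kasper et al., 2024). For bivariate Archimax copulas with Pickands dependence function $A$, it was shown in (Dietrich, 2025, Corollary 5.2) that
$$\mu_C(L^t)=(1-\tau_A)\,\gamma(\{1/\varphi(t)\}).\tag{1}$$
Since the Archimedean formula does not depend on the dimension, one may hope for a similar extension of eq. (1). The present paper shows that there is none, and gives bounds which take its place.

Using known stochastic representations, we first check that in dimension $d$ the factor $1-\tau_A$ becomes the probability $p(\ell)$ that no two extremes are concurrent in the sense of (Dombry et al., 2018). That paper identifies the concurrence probability of the coordinates $i,j$ with Kendall's tau $\tau_{ij}$ of the corresponding margin of the EVC. This gives $p(\ell)\le\min_{i<j}(1-\tau_{ij})$, which does not improve with the dimension. We know of no better bound on $p(\ell)$ in terms of the $\tau_{ij}$. Sharp inequalities for EVCs such as those in (Strokorb and Schlather, 2015; Mroz and Trutschnig, 2018) concern other functionals.

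Our main result treats functions $\ell$ with symmetric bivariate margins. This class contains all exchangeable models as well as the nested logistic, Hüsler–Reiss and extremal $t$ models. If in addition $\tau_{ij}\ge\tau$ for all pairs, then
$$p(\ell)\le B_d(\tau):=\prod_{k=2}^d\frac{k(1-\tau)}{k(1-\tau)+2\tau}.\tag{2}$$
The bound is attained for every $d$ and $\tau$, and the maximizer is unique if $d\ge3$ and $\tau<1$. For $d=2$ it equals the factor in eq. (1). For $\tau=\frac12$ it equals $6/((d+1)(d+2))$, so the level set masses can add up to $\frac12$ for $d=2$, but only to $\frac1{22}$ for $d=10$. Moreover, for $d\ge3$ and $\tau\ge1/(2d-3)$, every value in $[0,B_d(\tau)]$ occurs among exchangeable models with identical bivariate margins.

Without symmetry we obtain two bounds in terms of the average of the $\tau_{ij}$. The first has the optimal constant as this average tends to $1$, and the second gives the optimal exponent as $d\to\infty$. Whether eq. (2) itself holds without symmetry remains open.

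The paper has the following structure. Section 2 fixes notation and recalls two stochastic representations. Section 3 computes the level set masses and presents the extremal examples. Section 4 proves the sharp bound, and Section 5 treats arbitrary Archimax copulas. Two auxiliary lemmas are proved in the Appendix.

## 2 Notation and preliminaries

### 2.1 General notation

Throughout, $d\ge2$, $[d]:=\{1,\dots,d\}$ and $\mathbb I:=[0,1]$. The measure corresponding to a copula $C$ is denoted by $\mu_C$, and $L^t:=\{\mathbf u\in\mathbb I^d:C(\mathbf u)=t\}$. We write $x_+:=\max\{x,0\}$ and $\mathbb E[X;D]:=\mathbb E[X\mathbf 1_D]$, and we use the conventions $1/0=\infty$ and $1/\infty=0$.

### 2.2 Stable tail dependence functions

The family $\mathcal L_d$ of stable tail dependence functions consists of all functions
$$\ell(\mathbf x)=\mathbb E\max_{j\in[d]}x_jW_j,\qquad\mathbf x\in[0,\infty)^d,$$
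where $\mathbf W$ is a non-negative random vector with $\mathbb EW_j=1$ for every $j$. Each $\ell$ is convex and homogeneous, with $\max_jx_j\le\ell(\mathbf x)\le\sum_jx_j$. For $\mathbf x\in(0,\infty)^d$ consider the disjoint events
$$D_j(\mathbf x):=\{x_jW_j>x_kW_k\text{ for all }k\ne j\}.$$
The left-hand partial derivatives of $\ell$ are $\partial_j\ell(\mathbf x)=\mathbb E[W_j;D_j(\mathbf x)]$. We define
$$p(\ell):=\int_{(0,\infty)^d}e^{-\ell(\mathbf x)}\prod_{j=1}^d\partial_j\ell(\mathbf x)\,d\mathbf x=(d-1)!\int_{(0,\infty)^{d-1}}\frac{\prod_{j=1}^d\partial_j\ell(1,\mathbf y)}{\ell(1,\mathbf y)^d}\,d\mathbf y,\tag{3}$$
where the second form follows by substituting $\mathbf x=t(1,\mathbf y)$.

The bivariate margins of $\ell$ are $\ell^{ij}(x,y):=\mathbb E\max\{xW_i,yW_j\}$. We call $\ell$ *pairwise symmetric* if $\ell^{ij}(x,y)=\ell^{ij}(y,x)$ for all $i\neq j$ and all $x,y$. Kendall's tau of the EVC with stable tail dependence function $\ell^{ij}$ is denoted by $\tau_{ij}$, and we set
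$$\tau_i:=\frac1{d-1}\sum_{j\ne i}\tau_{ij},\qquad\bar\tau:=\frac1d\sum_{i=1}^d\tau_i.$$

Let $(\zeta_n,\mathbf W^n)_{n\ge1}$ be a Poisson process on $(0,\infty)\times[0,\infty)^d$ with intensity $d\zeta\otimes\mathbb P^{\mathbf W}$, and put $Z_j:=\min_n\zeta_n/W^n_j$. Then $\mathbb P(\mathbf Z>\mathbf x)=e^{-\ell(\mathbf x)}$ (de Haan, 1984). Almost surely $Z_j$ is attained by exactly one point, which we call the *winner* of $j$. Grouping the coordinates by their winners gives a random partition of $[d]$, known as the hitting scenario. Its number of blocks is denoted by $N$. By (Dombry et al., 2018, Theorems 2 and 4 of the arXiv version),
$$\tau_{ij}=\mathbb P(i\text{ and }j\text{ have the same winner})=\mathbb E\left[\frac1{\ell^{ij}(1/W_i,1/W_j)}\right].\tag{4}$$

### 2.3 Archimax copulas

The $d$-monotone generators are exactly the functions $\psi(z)=\int(1-tz)_+^{d-1}\,d\gamma(t)$, where $\gamma$ is a probability measure on $(0,\infty)$ (McNeil and Nešlehová, 2009). We set $\gamma(\{0\})=\gamma(\{\infty\})=0$ and $\psi(\infty)=0$. The pseudo-inverse is $\varphi(t):=\inf\{z\in[0,\infty]:\psi(z)=t\}$, and $\psi$ is injective on $[0,\varphi(0)]$.

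By (Charpentier et al., 2014), for every $\ell\in\mathcal L_d$ there is a random vector $\mathbf S$ with $\mathbb P(\mathbf S>\mathbf x)=(1-\ell(\mathbf x))_+^{d-1}$ for $\mathbf x\in[0,\infty)^d$. If $T\sim\gamma$ is independent of $\mathbf S$, then $\mathbf X:=\mathbf S/T$ has survival function $\psi\circ\ell$. The distribution function of $\mathbf U:=(\psi(X_1),\dots,\psi(X_d))$ is the Archimax copula
$$C_{\gamma,\ell}(\mathbf u):=\psi\big(\ell(\varphi(u_1),\dots,\varphi(u_d))\big).$$
Different pairs $(\gamma,\ell)$ may yield the same copula, see (Dietrich and Trutschnig, 2026). Our statements refer to a given pair.

## 3 Copula-mass of level sets

The first lemma is a standard Palm computation for hitting scenarios, compare (Dombry and Éyi-Minko, 2013).

**Lemma 3.1.** *Let $\ell\in\mathcal L_d$. Then $\mathbb P(N=d)=p(\ell)$. Moreover, given $N=k$, the variable $\ell(\mathbf Z)$ has the Gamma distribution with shape $k$ and scale $1$.*

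*Proof.* Fix a partition $\pi=\{J_1,\dots,J_k\}$ of $[d]$. Restrict $(d\zeta\otimes\mathbb P^{\mathbf W})^{\otimes k}$ to the tuples $(\zeta_m,\mathbf w^m)_{m\le k}$ such that, for all $m$ and $j\in J_m$, the ratio $z_j:=\zeta_m/w^m_j$ is finite and smaller than $\zeta_l/w^l_j$ for every $l\neq m$. Let $\nu_\pi$ be the image of this measure under the map to $\mathbf z$. The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) gives
$$\mathbb P(\mathbf Z\in d\mathbf z,\ \text{the hitting scenario is }\pi)=e^{-\ell(\mathbf z)}\nu_\pi(d\mathbf z).$$
Rescaling all $\zeta_m$ shows that $\nu_\pi(\{\ell\le r\})=r^k\nu_\pi(\{\ell\le1\})$, which proves the second assertion. For the partition into singletons, the substitution $\zeta_j=z_jw^j_j$ shows that $\nu_\pi$ has density $\prod_j\mathbb E[W_j;D_j(\mathbf z)]$. This proves the first assertion. ∎

In particular, eq. (4) yields
$$p(\ell^{ij})=1-\tau_{ij}\qquad\text{and}\qquad p(\ell)\ge1-\tbinom d2\bar\tau.\tag{5}$$
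The next theorem therefore contains eq. (1).

**Theorem 3.2.** *Let $C=C_{\gamma,\ell}$ be a $d$-dimensional Archimax copula. Then for every $t\in\mathbb I$,*
$$\mu_C(L^t)=p(\ell)\,\gamma(\{1/\varphi(t)\}).$$

*Proof.* Let $Y$ follow the Beta$(k,d-k)$ distribution with probability $\mathbb P(N=k)$ for $k<d$, and let $Y=1$ with probability $p(\ell)$. Let $\Xi$ be a Gamma variable with shape $d$, independent of $Y$ and $\mathbf S$.

Since $\mathbb E(1-z/\Xi)_+^{d-1}=e^{-z}$, the vector $\Xi\mathbf S$ has the law of $\mathbf Z$. By Lemma 3.1, $\Xi\,\ell(\mathbf S)$ and $\Xi Y$ thus have the same law. The characteristic function $\Gamma(d+iu)/\Gamma(d)$ of $\log\Xi$ has no zeros, so $\ell(\mathbf S)$ has the law of $Y$.

Almost surely $1/T\le\varphi(0)$, and hence $X_j\le\ell(\mathbf X)=\ell(\mathbf S)/T\le\varphi(0)$. It follows that $C(\mathbf U)=\psi(\ell(\mathbf X))$ and $\mu_C(L^t)=\mathbb P(\ell(\mathbf S)=T\varphi(t))$. Conditioning on $T$ completes the proof, because $1$ is the only possible atom of $Y$. ∎

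Every upper bound on $p(\ell)$ is thus a bound on $\sum_t\mu_C(L^t)$, the sum of the jumps of the Kendall distribution function. The following example shows that for $d\ge3$ the bivariate margins of $C$ do not determine these jumps.

**Example 3.3.** Let $d\ge3$ and let $\alpha_1,\alpha_2,\alpha_3\ge0$ sum to $1$. Consider the exchangeable function
$$\ell(\mathbf x)=\alpha_1\sum_jx_j+\frac{\alpha_2}{d-1}\sum_{i<j}\max\{x_i,x_j\}+\alpha_3\max_jx_j.$$
For $x_1>\dots>x_d$ we have $\ell(\mathbf x)=\sum_ka_kx_k$, with $a_1=1$ and $a_k=\alpha_1+\alpha_2\frac{d-k}{d-1}$ for $k\ge2$. Integrating over the gaps $x_k-x_{k+1}$ (with $x_{d+1}:=0$) in eq. (3) gives
$$p(\ell)=\prod_{k=2}^d\frac{ka_k}{a_1+\dots+a_k}.$$
All bivariate margins equal $\max\{x,y\}+a_2\min\{x,y\}$, so $1-\tau_{ij}=2a_2/(1+a_2)$.

Fix $\tau\in\mathbb I$ and put $\kappa:=\frac{1-\tau}{1+\tau}$. The parameters with $a_2=\kappa$ form a line segment, on which the bivariate margins are constant and $\tau_{ij}=\tau$. The segment contains the following points.

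1. For $\alpha_2=0$ we obtain the function
$$\ell_\tau(\mathbf x):=\kappa\sum_jx_j+(1-\kappa)\max_jx_j,$$
which we name after its bivariate version in (Cuadras and Augé, 1981). It fulfills $p(\ell_\tau)=\prod_{k=2}^d\frac{k\kappa}{1+(k-1)\kappa}=B_d(\tau)$.
2. If $\tau\ge\frac1{2d-3}$, we may take $\alpha_1=0$ and $\alpha_2=\kappa\frac{d-1}{d-2}$. Then $a_d=0$ and $p(\ell)=0$.
3. If $d=3$ and $\tau<\frac13$, we may take $\alpha_1=2\kappa-1$ and $\alpha_3=0$. Then $p(\ell)=1-3\tau$.

## 4 The sharp bound for pairwise symmetric Archimax copulas

Throughout this section $\ell$ is pairwise symmetric. We write $p(\ell)=I_1+\dots+I_d$, where $I_i$ is the part of the first integral in eq. (3) on which $x_i$ is the largest coordinate. In particular,
$$I_1=(d-1)!\int_{(0,1)^{d-1}}\frac{\prod_{j=1}^d\partial_j\ell(1,\mathbf y)}{\ell(1,\mathbf y)^d}\,d\mathbf y.\tag{6}$$
To bound $I_1$ we use a verification argument of the kind familiar from dynamic programming. The variables $y_j$ are increased simultaneously and frozen one at a time. At each stage the remaining integral is compared with one in which $\ell$ is linear. We divide the proof into three lemmas.

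### 4.1 Two auxiliary inequalities

For $j\ge2$ and $y\in\mathbb I$ we define
$$H_j(y):=\{yW_j>W_1\},\qquad\beta_j(y):=\mathbb E[W_j;H_j(y)],\qquad\sigma_j(y):=\mathbb E[W_1;H_j(y)].$$
The convex function $h_j(y):=\ell^{1j}(1,y)=1-\sigma_j(y)+y\beta_j(y)$ has left-hand derivative $\beta_j$ on $(0,1]$. Furthermore, we set
$$\rho_j(y):=\int_y^1\frac{\beta_j(u)(1-\sigma_j(u))}{h_j(u)^2}\,du,\qquad q_j(y):=\Big(\frac1{h_j(y)}-\rho_j(y)\Big)^{-1},\qquad\kappa_j:=\frac{1-\tau_{1j}}{1+\tau_{1j}}.$$

**Lemma 4.1.** *Fix $j\ge2$ and omit it as an index of $H,\beta,\sigma,h,\rho,q$. Then the following assertions hold:*

*(i) $h\le q\le2$, $q(0)=1+\kappa_j$ and $q(1)=h(1)$. If $y<1$ and $\beta(y)>0$, then $h(y)<q(y)$. The function $q$ is Lipschitz, with $q'=\beta\sigma q^2/h^2$ outside a countable set.*

*(ii) The map $D\mapsto\mathbb E[W_j;D]\,(1-\mathbb E[W_1;D])$ is non-decreasing on the events $D\subseteq H(1)$.*

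*(iii) Let $\beta(y)>0$, $0<\omega\le h(y)^2/q(y)^2$ and $D\subseteq H(y)$. Then*
$$\frac{\mathbb E[W_j;D]}{\beta(y)}\Big(1-\frac{\mathbb E[W_1;D]}{\omega}\Big)\le1-\sigma(y)\frac{q(y)^2}{h(y)^2}.$$
*If $\omega<h(y)^2/q(y)^2$ and equality holds, then $D=H(y)$ almost surely and $\sigma(y)=0$.*

*Proof.* By symmetry, the two left-hand partial derivatives of $\ell^{1j}$ at $(1,1)$ coincide. Hence
$$\beta(1)=\mathbb E[W_1;W_1>W_j]\le1-\sigma(1).\tag{7}$$
Applying eq. (6) to $\ell^{1j}$, and using eq. (5) and symmetry, gives $\rho(0)=(1-\tau_{1j})/2$. Thus $q(0)=1+\kappa_j$.

From $0\le\rho(y)\le1/h(y)-1/h(1)$ we get $h\le q\le h(1)\le2$. By eq. (7), $\rho(y)>0$ whenever $y<1$ and $\beta(y)>0$. Finally, $(1/q)'=-\beta\sigma/h^2$ outside a countable set. This proves (i).

Now let $D\subseteq D'\subseteq H(y)$. Write $b=\mathbb E[W_j;D]$ and $s=\mathbb E[W_1;D]$, and define $b',s'$ in the same way from $D'$. Then $s'-s\le y(b'-b)$. For every $c\ge\sigma(y)+y\beta(y)$ we therefore have
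$$b'(c-s')-b(c-s)=(b'-b)(c-s')-b(s'-s)\ge y(b'-b)^2.\tag{8}$$
By eq. (7) we may take $y=c=1$, which proves (ii).

Turning to (iii), note that $\beta(1)/h(1)\le\frac12$ by eq. (7). Since $(y/h)'=(1-\sigma)/h^2$ almost everywhere and $\beta$ is non-decreasing,
$$\rho(y)\le\beta(1)\Big(\frac1{h(1)}-\frac y{h(y)}\Big)\le\frac12-\frac{y\beta(y)}{h(y)}.$$
Consequently, at the point $y$,
$$c:=\frac{h^2}{q^2}=(1-h\rho)^2\ge1-2h\rho\ge1-h+2y\beta=\sigma+y\beta.$$
Using $\omega\le c$ and eq. (8) with $D'=H(y)$, we obtain
$$b(1-s/\omega)\le b(1-s/c)\le\beta(1-\sigma/c),$$
which is the asserted inequality. Equality in the second step forces $b=\beta$, and so $D=H(y)$ almost surely. If $\omega<c$, equality in the first step then forces $\sigma=s=0$. ∎

For $R\subseteq\{2,\dots,d\}$, $x>0$ and non-negative $\mathbf k=(k_i)$ we define
$$U_R(x,\mathbf k):=\int_{\prod_{i\in R}[0,k_i]}\Big(x+\sum_{i\in R}z_i\Big)^{-d}d\mathbf z,\qquad U_\emptyset(x,\mathbf k):=x^{-d}.$$

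**Lemma 4.2.** *Let $|R|\le d-2$, $r\in(0,1)$, $0<x\le1+(d-1)r$ and $0<k_i\le1-r$ for all $i\in R$. Then for every $w>0$,*
$$\frac{U_R(x+w,\mathbf k)}{U_R(x,\mathbf k)}\le\Big(\frac{1+r}{1+r+w}\Big)^2.$$
*The inequality is strict if $d\ge3$.*

*Proof.* Put $X:=x+w+\sum_{i\in R}z_i$ and equip the box with the probability density proportional to $X^{-d}$. Each $z_i$ has a decreasing marginal density, so its mean is at most $k_i/2$. Therefore
$$\mathbb EX\le1+(d-1)r+w+(d-2)\frac{1-r}2=\frac d2(1+r)+w\le\frac d2(1+r+w),$$
and the last step is strict for $d\ge3$. Jensen's inequality gives
$$-\frac{\partial}{\partial w}\log U_R(x+w,\mathbf k)=d\,\mathbb E[1/X]\ge\frac d{\mathbb EX}\ge\frac2{1+r+w}.$$
Integration in $w$ proves the result. ∎

### 4.2 The bound and its extremal function

**Lemma 4.3.** *Let $\ell$ be pairwise symmetric. Then*
$$I_1\le\int_0^\infty e^{-t}\prod_{j=2}^d(1-e^{-\kappa_jt})\,dt.\tag{9}$$
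*Suppose that $d\ge3$, that $\kappa_2=\dots=\kappa_d>0$ and that equality holds. Then almost surely, for every $j\ge2$, the inequality $W_j>W_1$ implies both $W_1=0$ and $W_j>W_i$ for all $i\ne j$.*

*Proof.* *Step 1: change of coordinates.* Put $\theta_j:=h_j(1)-1$. Since $\partial_j\ell(1,\mathbf y)\le\beta_j(y_j)$, only the set on which all $\beta_j(y_j)$ are positive contributes to eq. (6). We may therefore assume that all $\theta_j$ are positive.

The function $h_j-1$ maps $\{\beta_j>0\}$ increasingly onto $(0,\theta_j]$. Its inverse $y_j(\cdot)$ is locally Lipschitz, with $y_j'=1/\beta_j(y_j)$ outside a countable set. For $\mathbf a\in\prod_{j\ge2}(0,\theta_j)$ we write $\mathbf x(\mathbf a):=(1,y_2(a_2),\dots,y_d(a_d))$ and $D_j:=D_j(\mathbf x(\mathbf a))$, so that $D_j\subseteq H_j(y_j(a_j))$ for $j\ge2$. Define
$$\Lambda(\mathbf a):=\ell(\mathbf x(\mathbf a)),\qquad\pi_j(\mathbf a):=\frac{\mathbb E[W_j;D_j]}{\beta_j(y_j(a_j))},\qquad v_j(\mathbf a):=\pi_j(\mathbf a)\,(1-\mathbb E[W_1;D_j]).$$
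As the events $D_1,\dots,D_d$ are disjoint,
$$\partial_1\ell\le1-\sum_{j\ge2}\mathbb E[W_1;D_j]\le\prod_{j\ge2}(1-\mathbb E[W_1;D_j]).$$
It follows that
$$I_1\le(d-1)!\int\Lambda(\mathbf a)^{-d}\prod_{j\ge2}v_j(\mathbf a)\,d\mathbf a.\tag{10}$$

We record three facts.

(a) For $i\neq j$ the event $D_j$ shrinks when $a_i$ increases. By Lemma 4.1(ii), $v_j$ is non-increasing in $a_i$.

(b) We have $1\le\Lambda(\mathbf a)\le1+\sum_j\mathbb E(y_j(a_j)W_j-W_1)_+=1+\sum_ja_j$.

(c) Set $k_j(r):=q_j(y_j(r))-1-r$. By Lemma 4.1(i), $0<k_j(r)\le1-r$ for $r\in(0,\theta_j)$, while $k_j(\theta_j)=0$ and $k_j(0+)=\kappa_j$. Almost everywhere, $-k_j'(r)$ is the value of $1-\sigma_jq_j^2/h_j^2$ at $y_j(r)$.

*Step 2: induction.* Let $R\subseteq\{2,\dots,d\}$ and $\theta_R:=\min_{j\in R}\theta_j$, with $\theta_\emptyset:=\infty$. Fix $s\in(0,\theta_R)$, and for $i\in\{2,\dots,d\}\setminus R$ fix values $a_i\in(0,\theta_i)$ with $a_i\le s$. Let $\mathbf a^r$ have these entries outside $R$ and the entry $r$ on $R$. We claim that
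$$\int_{\prod_{j\in R}(s,\theta_j)}\Lambda(\mathbf a)^{-d}\prod_{j\in R}v_j(\mathbf a)\,d\mathbf a_R\le u(s),\qquad\text{where }u(r):=U_R(\Lambda(\mathbf a^r),\mathbf k(r)).\tag{11}$$

For $R=\emptyset$ both sides agree. Otherwise, split the domain according to the index $j\in R$ for which $a_j=r$ is smallest. By (a) we have $v_j(\mathbf a)\le v_j(\mathbf a^r)$ there. The induction hypothesis for $R\setminus\{j\}$, with $r$ in place of $s$, bounds the left-hand side of eq. (11) by
$$\int_s^{\theta_R}\sum_{j\in R}v_j(\mathbf a^r)\,u_j(r)\,dr,\qquad\text{where }u_j(r):=U_{R\setminus\{j\}}(\Lambda(\mathbf a^r),\mathbf k(r))>0.\tag{12}$$
As $u$ is non-negative and locally Lipschitz, it suffices to show that the integrand is at most $-u'(r)$ almost everywhere.

For $j\in R$ set
$$\omega_j:=\frac{U_{R\setminus\{j\}}(\Lambda(\mathbf a^r)+k_j(r),\mathbf k(r))}{u_j(r)}.$$
Since $U_R(x,\mathbf k)=\int_0^{k_j}U_{R\setminus\{j\}}(x+z,\mathbf k)\,dz$, the partial derivatives of $U_R$ at $(\Lambda(\mathbf a^r),\mathbf k(r))$ are
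$$\partial_{k_j}U_R=\omega_ju_j\quad\text{and}\quad-\partial_xU_R=(1-\omega_j)u_j\ge0\qquad\text{for every }j\in R.$$
For $r'>r$, disjointness of the events $D_j=D_j(\mathbf x(\mathbf a^r))$ gives
$$\Lambda(\mathbf a^{r'})-\Lambda(\mathbf a^r)\ge\sum_{j\in R}(y_j(r')-y_j(r))\,\mathbb E[W_j;D_j].$$
Hence $\frac d{dr}\Lambda(\mathbf a^r)\ge\sum_{j\in R}\pi_j(\mathbf a^r)$ almost everywhere, and the chain rule yields
$$-u'\ge\sum_{j\in R}\big[\pi_j(1-\omega_j)-\omega_jk_j'\big]\,u_j.$$

By (b) and (c), Lemma 4.2 applies with $w=k_j(r)$. It shows that $\omega_j\le h_j^2/q_j^2$ at $y_j(r)$. Lemma 4.1(iii) and (c) now give
$$-\omega_jk_j'\ge\pi_j\,(\omega_j-\mathbb E[W_1;D_j]).\tag{13}$$
So each square bracket is at least $v_j(\mathbf a^r)$, and eq. (11) follows.

Take $R=\{2,\dots,d\}$ and let $s\downarrow0$. Together with eq. (10) we obtain $I_1\le(d-1)!\,U_R(1,\boldsymbol\kappa)$. This is eq. (9), because $(d-1)!\,x^{-d}=\int_0^\infty t^{d-1}e^{-tx}dt$.

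*Step 3: equality.* Assume that $d\ge3$, that all $\kappa_j$ equal $\kappa>0$, and that equality holds in eq. (9). For $R=\{2,\dots,d\}$ the integrand in eq. (12) then equals $-u'$ almost everywhere on $(0,\theta_R)$. So eq. (13) is an equality for all $j$ and almost all such $r$. Since Lemma 4.2 is strict, Lemma 4.1(iii) shows that for these $r$,
$$\sigma_j(y_j(r))=0\qquad\text{and}\qquad D_j(\mathbf x(\mathbf a^r))=H_j(y_j(r))\quad\text{almost surely}.\tag{14}$$

Thus $k_j(r)=\kappa-r$ on $(0,\theta_R]$ for every $j$. As $k_j$ vanishes exactly at $\theta_j$, all $\theta_j$ equal $\kappa$. Letting $r\uparrow\kappa$ gives $\sigma_j(1)=0$, that is, $W_1=0$ almost surely on $\{W_j>W_1\}$.

It follows that $H_j(y)=\{W_j>W_1\}$ almost surely for $y\in(0,1]$. Hence $h_j(y)=1+\kappa y$ and $y_j(r)=r/\kappa$ for every $j$. The second identity in eq. (14) now says that $W_j>W_1$ implies $W_j>W_i$ for all $i\neq j$. ∎

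Summing over the largest coordinate leads to the main result.

**Theorem 4.4.** *Let $\ell\in\mathcal L_d$ be pairwise symmetric and let $\tau\in\mathbb I$ fulfill $\tau_i\ge\tau$ for every $i\in[d]$. Then the following assertions hold:*

*(i) $p(\ell)\le\frac1d\sum_{i=1}^dB_d(\tau_i)\le B_d(\tau)$.*

*(ii) For every Williamson measure $\gamma$ and every $t\in\mathbb I$, the copula $C=C_{\gamma,\ell}$ fulfills*
$$\mu_C(L^t)\le B_d(\tau)\,\gamma(\{1/\varphi(t)\}),$$
*with equality for $\ell=\ell_\tau$.*

*(iii) If $d\ge3$ and $\tau<1$, then $p(\ell)=B_d(\tau)$ if and only if $\ell=\ell_\tau$.*

*Proof.* Write $\kappa=b/(1-b)$, so that $\kappa_j$ corresponds to $b_j=(1-\tau_{1j})/2$. For $t>0$ the function $b\mapsto\log(1-e^{-\kappa t})$ is strictly concave on $(0,\frac12]$. Indeed, its derivative is $t(1+\kappa)^2/(e^{\kappa t}-1)$, and the logarithmic derivative of this expression with respect to $\kappa\in(0,1]$ is
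$$\frac2{1+\kappa}-\frac t{1-e^{-\kappa t}}<\frac2{1+\kappa}-\frac1\kappa\le0.$$
If some $b_j$ vanishes, then $I_1=0$. Otherwise, replacing the $b_j$ by their mean can only increase the right-hand side of eq. (9). With $\kappa=(1-\tau_1)/(1+\tau_1)$ we get
$$I_1\le\int_0^\infty e^{-t}(1-e^{-\kappa t})^{d-1}dt=\prod_{k=1}^{d-1}\frac{k\kappa}{1+k\kappa}=\frac{B_d(\tau_1)}d.$$
The same argument applies to every $I_i$. Since $B_d$ is strictly decreasing, (i) follows. Theorem 3.2 and Example 3.3 give (ii).

Now suppose that $d\ge3$ and $p(\ell)=B_d(\tau)>0$. Then all $\tau_i$ equal $\tau$, and strict concavity forces $\tau_{ij}=\tau$ for all pairs. Moreover, equality holds in Lemma 4.3 with each coordinate in the role of the first.

Thus, almost surely, if $W_j>W_i$ for some pair, then $W_j$ exceeds all other coordinates and these all vanish. In other words, either all coordinates of $\mathbf W$ coincide or exactly one is positive. Since $\mathbb EW_j=1$ for all $j$, the function $\ell$ is a convex combination of $\max_jx_j$ and $\sum_jx_j$. The value of $\tau$ determines the weights, so $\ell=\ell_\tau$. ∎

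Theorem 4.4, eq. (5) and the continuity of $p$ along the segment in Example 3.3 determine the exact range of $p$ in the following cases.

**Corollary 4.5.** *Let $\tau\in\mathbb I$, and let either $d=3$, or $d\ge4$ and $\tau\ge\frac1{2d-3}$. Then*
$$\{p(\ell):\ell\in\mathcal L_d\text{ exchangeable},\ \tau_{12}=\tau\}=\Big[\big(1-\tbinom d2\tau\big)_+,\ B_d(\tau)\Big].$$
*All these values are attained by functions with the same bivariate margins as $\ell_\tau$.*

## 5 Bounds for arbitrary Archimax copulas

Without symmetry eq. (7) may fail, and we use two different arguments.

### 5.1 Strong dependence

For an integrable random variable $Y$ with distribution function $F$ and an independent copy $Y'$, let
$$G(Y):=\tfrac12\mathbb E|Y-Y'|=\int_{\mathbb R}F(u)(1-F(u))\,du$$
be half of Gini's mean difference. The second expression shows that $G$ is concave in the law of $Y$. For a random vector $\boldsymbol\xi$ in $\mathbb R^d$ we define
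$$P_j(\mathbf s):=\mathbb P(\xi_j+s_j>\xi_k+s_k\text{ for all }k\ne j),\qquad V(\boldsymbol\xi):=\int_{\mathbb R^d/\mathbb R\mathbf 1}\prod_{j=1}^dP_j(\mathbf s)\,d\mathbf s.$$
Here $d\mathbf s$ is Lebesgue measure in the coordinates $(s_j-s_i)_{j\neq i}$, which does not depend on $i$. In dimension one we set $V:=1$.

**Lemma 5.1.** *For every integrable $\boldsymbol\xi$ and every $i\in[d]$ we have $V(\boldsymbol\xi)\le\prod_{j\ne i}G(\xi_j-\xi_i)$.*

*Proof.* We use induction on the dimension, dimension one being trivial. We may assume $i=1$ and $\xi_1=0$. If $\boldsymbol\xi^{(n)}\to\boldsymbol\xi$ almost surely and in $L^1$, then the right-hand sides converge, and $V(\boldsymbol\xi)\le\liminf V(\boldsymbol\xi^{(n)})$ by Fatou's lemma. So we may also assume that $\boldsymbol\xi$ takes finitely many values.

Let $\boldsymbol\xi^1,\dots,\boldsymbol\xi^d$ be independent copies of $\boldsymbol\xi$. Then $V(\boldsymbol\xi)=\mathbb E\operatorname{vol}(\Delta)$, where
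$$\Delta:=\{\mathbf s:\xi^j_j+s_j>\xi^j_k+s_k\text{ for all }j\ne k\}.$$
Up to sign, $\Delta$ is the full-dimensional cell of a tropical simplex (Develin and Sturmfels, 2004). For $S\subseteq[d]$, let $\Delta_S$ be the analogous set built from the copies and coordinates with indices in $S$.

We run a second induction on the number of values of $\xi_d$. Let $u$ be the largest value. If $\xi^1_d=u$, then $\Delta$ is empty, since $\mathbf s\in\Delta$ would give $s_1>u+s_d\ge\xi^d_d+s_d>s_1$. In particular, $V(\boldsymbol\xi)=0$ if $\xi_d$ is constant.

Otherwise let $u-\delta$ be the second largest value, $K:=\{\xi_d=u\}$ and $\alpha:=\mathbb P(K)$. Let $\tilde{\boldsymbol\xi}$ arise from $\boldsymbol\xi$ by adding $\delta$ to the last coordinate on $K^c$. Then $\tilde\xi_d$ takes one value fewer, and
$$G(\xi_d)=G(\tilde\xi_d)+\delta\alpha(1-\alpha).\tag{15}$$
Let $\tilde\Delta$ be the cell of the modified copies and put $S:=\{j:\xi^j_d=u\}$. We distinguish three cases.

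- If $1\in S$, then $\Delta=\emptyset$.
- If $d\notin S$, then subtracting $\delta$ from $s_d$ maps $\Delta$ into $\tilde\Delta$.
- If $d\in S$ and $1\notin S$, then every $\mathbf s\in\Delta\setminus\tilde\Delta$ fulfills
$$0<\min_{j\notin S}(\xi^j_j+s_j-\xi^j_d)-s_d\le\delta.$$
Set $s_1=0$ and use the coordinates $(s_j)_{j\notin S,\,j\ne1}$, $(s_j-s_d)_{j\in S,\,j\neq d}$ and $s_d$. This change of coordinates preserves volume. The first group lies in $\Delta_{S^c}$ and the second in $\Delta_S$. Given the first group, $s_d$ lies in an interval of length $\delta$. Hence $\operatorname{vol}(\Delta\setminus\tilde\Delta)\le\delta\operatorname{vol}(\Delta_S)\operatorname{vol}(\Delta_{S^c})$.

Given $S$, the copies are independent and have the law of $\boldsymbol\xi$ conditioned on $K$ or on $K^c$. We apply the hypothesis of the first induction to $\boldsymbol\xi_S$ with distinguished index $d$, and to $\boldsymbol\xi_{S^c}$ with distinguished index $1$. Since $\xi_d$ is constant on $K$, this gives
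$$\begin{aligned}V(\boldsymbol\xi)-V(\tilde{\boldsymbol\xi})&\le\delta\sum_{S:\,d\in S,\,1\notin S}\alpha^{|S|}(1-\alpha)^{d-|S|}\,V(\boldsymbol\xi_S\mid K)\,V(\boldsymbol\xi_{S^c}\mid K^c)\\&\le\delta\alpha(1-\alpha)\prod_{j=2}^{d-1}\big[\alpha\,G(\xi_j\mid K)+(1-\alpha)\,G(\xi_j\mid K^c)\big]\\&\le\delta\alpha(1-\alpha)\prod_{j=2}^{d-1}G(\xi_j),\end{aligned}$$
where the last step uses concavity of $G$. The hypothesis of the second induction and eq. (15) complete the proof. ∎

**Theorem 5.2.** *Every $\ell\in\mathcal L_d$ fulfills*
$$p(\ell)\le d!\,\Big(\frac{1-\bar\tau}2\Big)^{d-1}.$$

*Proof.* Put $\xi_j:=-\log Z_j$ and $x_j:=e^{s_j}$. The index $j$ is the strict maximizer of $\xi_k+s_k$ if and only if the Poisson point minimizing $\zeta_n/\max_kx_kW^n_k$ has its mark in $D_j(\mathbf x)$. This mark has density $\max_kx_kw_k/\ell(\mathbf x)$ with respect to $\mathbb P^{\mathbf W}$. Hence $P_j(\mathbf s)=x_j\partial_j\ell(\mathbf x)/\ell(\mathbf x)$, which is the choice formula of (McFadden, 1978). Eqs. (3) and (5) become
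$$p(\ell)=(d-1)!\,V(\boldsymbol\xi),\qquad1-\tau_{ij}=G(\xi_j-\xi_i).$$

Fix $\varepsilon>0$ and choose $\mathbf c$ according to Lemma 6.1, where now $g=(d-1)(1-\bar\tau)/2$. Up to a null set, $\mathbb R^d/\mathbb R\mathbf 1$ is the union of the $d$ cones
$$\{\mathbf s:s_j-c_j<s_i-c_i\text{ for all }j\ne i\},\qquad i\in[d].$$
On the $i$-th cone, replacing each $\xi_j$ by $\max\{\xi_j,\xi_i+c_i-c_j\}$ changes none of the $P_k(\mathbf s)$, because a modified value of $\xi_j+s_j$ stays below $\xi_i+s_i$. Lemma 5.1 for the modified vector bounds the integral over this cone by $\prod_{j\ne i}b_{ij}(\mathbf c)$, with $b_{ij}$ as in Lemma 6.1. By the inequality of arithmetic and geometric means,
$$V(\boldsymbol\xi)\le d\,\Big(\frac{g+\varepsilon}{d-1}\Big)^{d-1}.$$
Letting $\varepsilon\downarrow0$ proves the result. ∎

### 5.2 High dimensions

**Theorem 5.3.** *For every $\ell\in\mathcal L_d$ and every $m\in\{2,\dots,d\}$,*
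$$p(\ell)\le B_m\Big(\Big(\bar\tau-\frac{4m}{d-1}\Big)_+\Big).$$

*Proof.* Replace $\mathbf W$ by $(1-\varepsilon)\mathbf W+\varepsilon\mathbf E$, where $\mathbf E$ is independent of $\mathbf W$ and has independent standard exponential coordinates. As $\varepsilon\downarrow0$, the corresponding convex functions converge to $\ell$, so their partial derivatives converge almost everywhere. By dominated convergence in eq. (3), $p$ and all $\tau_{ij}$ converge as well. We may therefore assume that $\mathbf W$ has a density on $(0,\infty)^d$.

For $\mathbf c\in(0,\infty)^d$ let $\Theta(\mathbf c)$ be the expected sum of the $m$ largest of the numbers $c_jW_j$. Let $M_j$ be the event that $c_jW_j$ is one of them. Then $\Theta$ has partial derivatives $\delta_j:=\mathbb E[W_j;M_j]$. Since $\Theta(\mathbf c)\ge\max_jc_j$, the function $\Theta(\mathbf c)-\sum_j\log c_j$ has a minimizer. We fix it and obtain $c_j\delta_j=1$ for all $j$.

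Let $Q=Q(\mathbf W)$ be the $m$-th largest of the $c_jW_j$, and put $\delta:=\min_j\delta_j$ and $\tau^*:=\frac{1-\delta}{1+\delta}$. Then
$$\mathbb E(c_jW_j-Q)_+\le c_j\delta_j=1,\qquad\mathbb EQ\ge\max_j\mathbb E[c_jW_j;M_j^c]=\frac{1-\delta}\delta=\frac{2\tau^*}{1-\tau^*}.\tag{16}$$

We first show that $p(\ell)\le B_m(\tau^*)$. The smallest of the ratios $\zeta_n/Q(\mathbf W^n)$ is exponential with rate $\mathbb EQ$. Condition on its value $t$ and on the mark $\mathbf w$ of the point attaining it. The other points then form a Poisson process with the original intensity restricted to $\{\zeta>tQ\}$.

For each of the $m$ indices $j$ with $c_jw_j\ge Q(\mathbf w)$ we have $Z_j\le tc_j$. So the winner of $j$ is either the distinguished point or lies in
$$F_j:=\{(\zeta,\mathbf w'):tQ(\mathbf w')<\zeta\le tc_jw'_j\}.$$
By eq. (16), $F_j$ has intensity at most $t$. If $N=d$, at least $m-1$ of these sets have distinct representatives. By Lemma 6.2, this has conditional probability at most $\mathbb P(Y\le t)$, where $Y$ is the second largest of $m$ independent standard exponential variables $E_1,\dots,E_m$. As $Y$ has the law of $\sum_{k=2}^mE_k/k$, integrating over $t$ gives
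$$p(\ell)\le\mathbb E\,e^{-Y\mathbb EQ}=\prod_{k=2}^m\frac k{k+\mathbb EQ}\le B_m(\tau^*).$$

It remains to compare $\tau^*$ with $\bar\tau$. Put $\varepsilon_{ij}:=\mathbb E[W_i;M_j]+\mathbb E[W_j;M_i]$. The integrand in eq. (4) is at most $\min\{W_i,W_j\}$, so the event $M_i\cup M_j$ contributes at most $\varepsilon_{ij}$ to $\tau_{ij}$. Let $\chi\le1$ be the contribution of its complement. We have
$$\ell^{ij}(x,y)\ge x\,\mathbb E[W_i;M_j^c]+y\,\mathbb E[W_j;M_j]\ge(1-\varepsilon_{ij})x+\delta y,$$
and the same holds with the roles of the two coordinates exchanged. Adding the two inequalities yields
$$\frac{1+\delta-\varepsilon_{ij}}{\ell^{ij}(1/W_i,1/W_j)}\le\frac2{1/W_i+1/W_j}\le\frac{W_i+W_j}2.$$
Taking expectations on $M_i^c\cap M_j^c$ gives $(1+\delta-\varepsilon_{ij})\chi\le1-\delta$. Hence $\chi\le\tau^*+\varepsilon_{ij}$ and $\tau_{ij}\le\tau^*+2\varepsilon_{ij}$.

Exactly $m$ of the events $M_j$ occur, so $\sum_{i<j}\varepsilon_{ij}\le dm$. Averaging over all pairs shows that $\bar\tau\le\tau^*+4m/(d-1)$, and monotonicity of $B_m$ proves the result. ∎

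The next corollary summarizes what Theorems 5.2 and 5.3 say about the largest possible level set masses.

**Corollary 5.4.** *For $\tau\in(0,1)$ let $\eta:=\frac{2\tau}{1-\tau}$ and $B^*_d(\tau):=\sup\{p(\ell):\ell\in\mathcal L_d,\ \bar\tau\ge\tau\}$. There is a constant $c_\tau$ such that for every $d\ge3$,*
$$1\le\frac{B_d^*(\tau)}{B_d(\tau)}\le\min\Big\{\prod_{k=1}^{d-2}\Big(1+\frac{k(1-\tau)}2\Big),\ c_\tau(\log d)^\eta\Big\}.$$
*In particular, the constant $d!/2^{d-1}$ in Theorem 5.2 is optimal, and $B_d^*(\tau)=d^{-\eta+o(1)}$ as $d\to\infty$.*

*Proof.* The lower bound comes from $\ell_\tau$, and the first upper bound restates Theorem 5.2. Furthermore,
$$B_m(\tau)=\frac{\Gamma(2+\eta)\,m!}{\Gamma(m+1+\eta)}\sim\Gamma(2+\eta)\,m^{-\eta}\qquad(m\to\infty),$$
uniformly for $\eta$ in bounded sets. For large $d$ apply Theorem 5.3 with $m=\lfloor d/\log d\rfloor$. The shift by $4m/(d-1)$ changes $\eta$ by $O(1/\log d)$, and hence changes $m^{-\eta}$ by a bounded factor. Thus $B_d^*(\tau)=O((\log d/d)^\eta)$, which gives the second upper bound. ∎

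**Remark 5.5.** We conjecture that $B_d^*=B_d$. The results above do not prove this for any $d\ge3$.

## 6 Appendix

The first lemma is used in the proof of Theorem 5.2.

**Lemma 6.1.** *Let $\boldsymbol\xi$ be square integrable. Put $g:=\frac1d\sum_{i<j}G(\xi_j-\xi_i)$ and $b_{ij}(\mathbf c):=G(\max\{\xi_j-\xi_i,\,c_i-c_j\})$. For every $\varepsilon>0$ there is some $\mathbf c\in\mathbb R^d$ with $\sum_{j\ne i}b_{ij}(\mathbf c)\le g+\varepsilon$ for all $i\in[d]$.*

*Proof.* Write $G_{ij}:=G(\xi_j-\xi_i)$ and $e(S):=\sum_{i<j,\ i,j\in S}G_{ij}$. The $G_{ij}$ satisfy the triangle inequality. For $|S|=n\ge2$ and $v\notin S$ this gives $e(S)\le(n-1)\sum_{i\in S}G_{iv}$, and so $e(S\cup\{v\})\ge\frac n{n-1}e(S)$. Hence $e(S)/|S|$ does not decrease when $S$ grows, and $e(S)\le g|S|$ for every $S\subseteq[d]$.

Let $f_{ij}(u):=\mathbb P(\xi_j-\xi_i<u)\,\mathbb P(\xi_j-\xi_i>u)$. Then $f_{ji}(u)=f_{ij}(-u)$, $\int|u|f_{ij}(u)\,du<\infty$ and $b_{ij}(\mathbf c)=\int_{c_i-c_j}^\infty f_{ij}(u)\,du$. The function
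$$\Psi(\mathbf c):=\sum_{i<j}\int_{\mathbb R}\min\{c_i,c_j+u\}f_{ij}(u)\,du-g\sum_ic_i$$
is therefore continuously differentiable, with $\partial_i\Psi=\sum_{j\ne i}b_{ij}-g$. Up to a bounded term, it equals
$$\sum_{i<j}G_{ij}\min\{c_i,c_j\}-g\sum_ic_i=\int_{\min_ic_i}^\infty\big(e(S_t)-g|S_t|\big)\,dt\le0,$$
where $S_t:=\{i:c_i>t\}$. So $\Psi(\mathbf c)-\varepsilon\sqrt{1+|\mathbf c|^2}$ has a maximizer, and $|\nabla\Psi|\le\varepsilon$ there. ∎

The second lemma, used for Theorem 5.3, is a Poisson version of an inequality in (van den Berg and Kesten, 1985). We include a proof based on their splitting idea.

**Lemma 6.2.** *Consider a Poisson process and measurable sets $F_1,\dots,F_m$, each of intensity at most $t$. The probability that at least $m-1$ of these sets can be represented by distinct points of the process is at most the probability that at least $m-1$ of $m$ independent standard exponential variables are at most $t$.*

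*Proof.* For non-empty $J\subseteq[m]$, let $n_J$ count the points of type $J$, that is, those lying in $F_j$ exactly for $j\in J$. These counts are independent Poisson variables with some means $\nu_J$. The event in question is increasing in the counts. Denote its probability by $\Phi(\boldsymbol\nu)$.

The derivative $\partial\Phi/\partial\nu_J$ is the probability that the event fails but holds after one point of type $J$ is added. In that case the new point represents some $F_j$ with $j\in J$, and a point of type $\{j\}$ would serve as well. Thus
$$\frac{\partial\Phi}{\partial\nu_J}\le\sum_{j\in J}\frac{\partial\Phi}{\partial\nu_{\{j\}}}.$$
For $|J|\ge2$ we may therefore lower $\nu_J$ to $0$ and raise each $\nu_{\{j\}}$, $j\in J$, by the same amount without decreasing $\Phi$. Once this is done for all such $J$, the $m$ sets are occupied independently, each with probability at most $1-e^{-t}$. ∎
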